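\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tab}{tab}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{Approximating the Randomness Requirements of Exact Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Orzech and Rinard measure the randomness that a game requires of a player by the least common denominator with which that player can play an exact Nash equilibrium. We study how well this requirement can be approximated in two-player $n\times n$ games. Our main result is that, for every fixed $\delta\in(0,1/2)$, it is NP-hard to tell whether a player in a win-lose constant-sum game has an optimal strategy with denominator at most $n^{\delta}$, or must use at least $n^{1-\delta}$ pure strategies. The exponent is optimal unless $\mathrm{NP}=\mathrm{coNP}$: although the requirement can be exponential in $n$, lower bounds on it in constant-sum games have short certificates that lose only a factor $\tilde O(n)$. We also show that optimal strategies within some polynomial factor of the least denominator can be found in polynomial time if and only if the shortest vector problem for lattices has a polynomial-time, polynomial-factor approximation. In general-sum games with polynomially bounded payoffs, even the factor $n^{(1-\delta)n}$ is NP-hard. The main step is a self-contained proof that the minimum weight of an input accepted by a monotone circuit of size $N$ is NP-hard to approximate within $N^{1-\delta}$.
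\end{abstract}

\section{Introduction}
Every finite game has a Nash equilibrium (NE) \cite{Nas51}, provided that the players may randomize as finely as they wish. Orzech and Rinard \cite{OR23} asked what this freedom costs. They measure a rational mixed strategy by the common denominator of its probabilities, which controls the space used by standard exact samplers. They bound this denominator from above, and they construct win-lose games in which it is exponential at the only NE.

Those bounds concern the worst game of each size. A player who faces one particular game has a different question: how much randomness does this game require, and which equilibrium strategy attains that amount?

We study the complexity of this question. The main case is that of constant-sum games, where linear programming describes all the equilibria. Even there, a game that can be played with very little randomness is NP-hard to distinguish from one that needs nearly linear support. Assuming $\mathrm{NP}\ne\mathrm{coNP}$, we identify the exponent at which NP-hardness ends, and we show that lattice problems govern the larger polynomial factors. We first describe the model, and then the results and their proofs.

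\subsection{Model and motivation}
The first two definitions are from \cite{OR23}.

\begin{definition}
The \emph{complexity} $C(x)$ of a distribution $x\in\Delta[n]$ is the least integer $q\ge1$ such that $qx\in\Z^n$. If there is no such $q$, then $C(x)=\infty$.
\end{definition}

Thus $x$ can be sampled with one roll of a fair $C(x)$-sided die, and with no smaller die.

\begin{definition}
For a game $(A,B)$, let $C_i(A,B)$ be the least complexity of a strategy of player $i$ that occurs in a NE. In the \emph{$(c_1,c_2)$-bounded-randomness game}, player $i$ may use only strategies of complexity at most $c_i$.
\end{definition}

The bounded-randomness game has a NE exactly when $(A,B)$ has a NE $(x,y)$ with $C(x)\le c_1$ and $C(y)\le c_2$ \cite{OR23}. In a constant-sum game this says that $c_i\ge C_i(A,B)$ for both players. So $C_i$ determines whether players with given resources have an equilibrium. By symmetry we consider only $C_1$.

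\begin{definition}
A \emph{$\gamma$-approximation} for $C_1$ is an algorithm that, given an $n\times n$ game $(A,B)$, returns a NE strategy $x$ of player 1 with $C(x)\le\gamma(n)\,C_1(A,B)$.
\end{definition}

Our NP-hardness results also apply to algorithms that only estimate the number $C_1(A,B)$.

\subsection{Our results}
We begin with the main lower bound.

\begin{theorem}\label{thm:hard}
Fix $\delta\in(0,1/2)$. Given an $n\times n$ win-lose constant-sum game $(A,B)$ with value $1/2$ and $C_2(A,B)\le2$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item player 1 has an optimal strategy whose complexity is a power of two and is at most $n^\delta$;
\item every optimal strategy of player 1 has support of size at least $n^{1-\delta}$, and hence $C_1(A,B)\ge n^{1-\delta}$.
\end{enumerate}
\end{theorem}

In these games player 2 needs a single coin toss. For player 1, either $\delta\log_2n$ tosses suffice, or the bounded-randomness game has no NE for any $c_1<n^{1-\delta}$. The theorem also gives the optimal hardness exponent for the smallest support of an optimal strategy, since there the factor $n$ is trivial.

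To prove the theorem we encode the assignments of a formula by a code in which every small set of symbols covers few codewords. We then build a \emph{monotone} circuit of polynomial size that searches through these codewords. The circuit extends all candidates one bit at a time, and after each bit it stores the survivors in new hash tables. This gives $N^{1-\delta}$ hardness for the minimum-weight input of a monotone circuit of size $N$ (Theorem \ref{thm:circuit}), without the PCP theorem. The gates of the circuit then become columns of a win-lose game.

Unlike the support size, $C_1$ can be exponential in $n$, so one might expect NP-hardness for much larger factors. The next result shows that this is unlikely.

\begin{theorem}\label{thm:conp}
There are a function $\gamma_0(n)=\tilde O(n)$ and a polynomial-time verifier with the following property. Given an $n\times n$ constant-sum game with integer payoffs and an integer $c\ge1$, the verifier accepts no certificate if $C_1(A,B)\le c$, and it accepts some certificate if $C_1(A,B)>\gamma_0(n)\,c$.

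Consequently, unless $\mathrm{NP}=\mathrm{coNP}$, $\gamma_0$-approximation of $C_1$ in constant-sum games is not NP-hard, even under Turing reductions.
\end{theorem}

The certificate is a sequence of linear equations that every optimal strategy of complexity at most $c$ must satisfy. It exists by the flatness theorem of Reis and Rothvoss \cite{RR23}. Finding such equations is a lattice problem, and the connection runs in both directions. Let $\mathrm{SVP}_\gamma$ be the problem of finding a nonzero vector of a given lattice that is at most $\gamma$ times as long as the shortest one.

\begin{theorem}\label{thm:lattice}
There are deterministic polynomial-time reductions that achieve the following.
\begin{enumerate}
\item An oracle for $\mathrm{SVP}_\gamma$ yields a $16n^3\gamma(n)$-approximation for $C_1$ in constant-sum games with integer payoffs. In particular, these games have a polynomial-time $2^{O(n)}$-approximation, whatever the size of the payoffs.
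\item A $\gamma$-approximation for $C_1$ in win-lose constant-sum games solves $\mathrm{SVP}$ in dimension $d$ within the factor $8\sqrt d\,\gamma(O(d^2))$.
\end{enumerate}
Hence, in constant-sum games, $C_1$ has a polynomial-time approximation with some polynomial factor if and only if $\mathrm{SVP}$ does.
\end{theorem}

The hardness of SVP for all polynomial factors is a basic assumption of lattice cryptography. Finally, Theorem \ref{thm:conp} depends on the game being constant-sum.

\begin{theorem}\label{thm:general}
Fix $\delta\in(0,1/2)$. Given $B\in\{0,\dots,n^2\}^{n\times n}$, it is NP-hard to distinguish $C_1(I_n,B)\le n^\delta$ from $C_1(I_n,B)\ge n^{(1-\delta)n}$.
\end{theorem}

For such payoffs $C_1\le2^{O(n\log n)}$ always holds \cite[Theorem 1]{OR23}, so this gap is optimal up to the constant in the exponent.

\begin{example}
The extreme equilibria, which the simplex method returns, can be arbitrarily wasteful. For an integer $k\ge1$, consider the zero-sum game with
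\[
A=\begin{pmatrix}0&k+1&-k\\0&-k&k+1\\-1&0&0\end{pmatrix}.
\]
Its value is $0$. The optimal strategies of player 1 are $(t,1-t,0)$ for $\frac{k}{2k+1}\le t\le\frac{k+1}{2k+1}$. Both endpoints have complexity $2k+1$, while $C_1(A,-A)=2$.
\end{example}

\paragraph{Relationship with entropy.}
In the second case of Theorem \ref{thm:hard}, every sampler for an optimal strategy uses at least $(1-\delta)\log_2n$ coin tosses in the worst case. Some probabilities may be tiny, so we obtain no lower bound on the Shannon entropy, which governs the expected number of tosses. We leave open whether the same gap holds for entropy.

\paragraph{Relationship with approximate NEs.}
All our results concern exact equilibria. In a constant-sum game with payoffs in $[0,1]$ there is always an $\varepsilon$-optimal strategy of complexity $O(\varepsilon^{-2}\log n)$ \cite{Alt94,LY94}. So Theorem \ref{thm:hard} has no analogue for a constant error $\varepsilon$.

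\subsection{Organization}
Section \ref{sec:related} discusses earlier work and the ideas that we borrow. Section \ref{sec:setup} fixes notation and states the results that we cite. Section \ref{sec:basic} contains three basic lemmas, proved in Appendix \ref{app:basic}. Section \ref{sec:bounds} proves Theorems \ref{thm:hard}--\ref{thm:general}, with the longer proofs in Appendices \ref{app:hard}--\ref{app:general}.

\section{Related Work}\label{sec:related}

\subsection{Simple Equilibria}
Gilboa and Zemel \cite{GZ89} proved that deciding whether a game has a NE with small support is NP-hard. Babichenko, Barman and Peretz \cite{BBP13} give a reduction from set cover showing that finding a sparsest NE, or a sparsest correlated equilibrium, of a zero-sum game is NP-hard. Drabent, Kub\'i\v cek and Lis\'y \cite{DKL25} use set cover for the selection of small portfolios of strategies. Zhang and Sandholm \cite{ZS20} prove logarithmic inapproximability for the smallest equilibrium certificate of a zero-sum game tree. For approximate equilibria of general-sum games, Austrin, Braverman and Chlamt\'a\v c \cite{ABC11} relate small supports to the hidden clique problem.

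Worst-case bounds on supports and denominators appear in \cite{Alt94,LY94,OR23} and, for correlated equilibria, in \cite{SJFR26}. We know of no earlier polynomial-factor NP-hardness result for either quantity in constant-sum matrix games.

\subsection{Monotone Circuits}
Alekhnovich, Buss, Moran and Pitassi \cite{ABMP01} studied the minimum-weight satisfying assignment of a monotone circuit. Dinur and Safra \cite{DS04} proved that it is NP-hard to approximate within $2^{(\log N)^{1-o(1)}}$. Similar factors hold for sparse solutions of linear systems, under quasi-polynomial reductions \cite{ABSS97,AK98}. Charikar, Naamad and Wirth \cite{CNW16} obtain polynomial factors for monotone circuits under the planted dense subgraph conjecture.

Our proof uses four known ideas. Umans \cite{Uma99} used dispersers to create polynomial gaps for circuits that accept a monotone family of sets but may contain negations. Such circuits do not suffice for our reduction to games. Marx \cite{Mar13} used hashing to remove negations on inputs of small weight, in the parameterized setting. Amplifying a gap by self-composition is standard \cite{ABSS97,ABMP01}. Our code is a multiplicity code, and Lemma \ref{lmm:list} is a weak form of the expansion theorem of Kalev and Ta-Shma \cite{KT22}, which builds on \cite{GUV09,Kop15}; we include the short proof. The step that we add is Lemma \ref{lmm:base}, which carries out the whole search through the list by a monotone circuit of polynomial size.

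\subsection{Lattices}
Lagarias \cite{Lag85} proved that finding good simultaneous rational approximations with a small denominator is NP-hard. Dinur \cite{Din02} proved that SVP in the maximum norm is NP-hard to approximate within $d^{\Omega(1/\log\log d)}$. Dual vectors were used to certify that a lattice has no short vectors in \cite{LLS90,AR05}, and Theorem \ref{thm:conp} is a result of the same kind. Our upper bounds follow Lenstra's method for integer programming \cite{Len83}. They avoid its branching because the relevant polytope contains the origin and may be enlarged.

\subsection{Imitation Games}
Games of the form $(I_n,B)$ are called imitation games. McLennan and Tourky \cite{MT10} used them to simplify the clique reductions of \cite{GZ89}. Theorem \ref{thm:general} joins such a reduction, written with the quadratic form of Bomze \cite{Bom97}, to a subgame built from distinct primes. Primes play the same role in the first construction of \cite{OR23}.

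\section{Problem Setup}\label{sec:setup}

\paragraph{Games:}
A game is a pair $A,B\in\Z^{n\times n}$, written in binary. It is \emph{win-lose} if all entries lie in $\{0,1\}$, and \emph{constant-sum} if all entries of $A+B$ are equal. In a constant-sum game with value $v$, a strategy $x$ of player 1 is \emph{optimal} if $A^Tx\ge v\mathbf1$, and the NEs are the pairs of optimal strategies. Linear programming computes $v$ and an optimal strategy in polynomial time. In particular, $\log C_1(A,B)$ is polynomial in the input length. For $c>0$ define the polytope
\[
K_c=\{z\in\R^n_{\ge0}\mid A^Tz\ge v\|z\|_1\mathbf1,\ \|z\|_1\le c\}.
\]
It contains $0$, and $K_{\theta c}=\theta K_c$ for $\theta>0$. We write $z(I)=\sum_{i\in I}z_i$, and $\|\cdot\|$ is the Euclidean norm. Approximation factors $\gamma(n)$ are taken to be nondecreasing, integer-valued, and computable in time polynomial in $n$.

\paragraph{Monotone circuits:}
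A monotone circuit is an acyclic network of inputs, constants, and AND and OR gates with two children each. One node is the output, and the \emph{size} is the number of nodes. We identify an assignment to the inputs with the set of inputs that equal $1$.

A \emph{witness} is a set of nodes that contains the output, contains no constant $0$, and contains both children of each of its AND gates and at least one child of each of its OR gates. The inputs in a witness form an accepted set. Conversely, the nodes that evaluate to $1$ on an accepted set form a witness.

\paragraph{Lattices:}
For independent vectors $b_1,\dots,b_k$, let $b_1^*,\dots,b_k^*$ be their Gram--Schmidt orthogonalization. The dual of a lattice $\Lambda$ is $\Lambda^*=\{w\in\spn\Lambda\mid\langle w,\Lambda\rangle\subseteq\Z\}$. An instance of $\mathrm{SVP}_\gamma$ in dimension $d$ is a basis of a nonzero lattice in $\Q^d$, of any rank, and the factor allowed is $\gamma(d)$.

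Hermite normal forms give, in polynomial time, a basis of the integer points of a rational subspace. They also give a basis of a rational projection of a lattice, together with preimages \cite{GLS88}. We use three further results.

\begin{description}
\item[(F1)] \emph{Basis reduction} \cite{LLL82}. Every rational lattice has a \emph{reduced} basis, computable in polynomial time. It satisfies $b_j=b_j^*+\sum_{i<j}\mu_{ji}b_i^*$ with $|\mu_{ji}|\le\frac12$, and $\|b_i\|^2\le2^{j-1}\|b_j^*\|^2$ for $i\le j$. Its first vector solves $\mathrm{SVP}_\gamma$ for $\gamma(d)=2^d$.
\item[(F2)] \emph{Flatness} \cite{RR23}. There is a nondecreasing function $\Phi(d)=\tilde O(d)$ with the following property. If $\Lambda$ has rank $d$, and $K$ is a convex body of full dimension in $\spn\Lambda$ with $K\cap\Lambda=\emptyset$, then some nonzero $w\in\Lambda^*$ satisfies
\[
\max_{z\in K}\langle w,z\rangle-\min_{z\in K}\langle w,z\rangle\le\Phi(d).
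\]
\item[(F3)] \emph{Rounding} \cite[Section 4.6]{GLS88}. Let $K$ be a rational polytope, given by inequalities, of full dimension in a rational subspace $E$ of dimension $d\ge1$. In polynomial time one can find a rational linear bijection $T:E\to\R^d$ and $o\in\Q^d$ such that $TK$ contains the ball of radius $1$ about $o$ and lies in the ball of radius $4d^2$ about $o$.
\end{description}

\section{Basic Properties}\label{sec:basic}
The first lemma turns $C_1$ into a question about integer points.

\begin{lemma}\label{lmm:points}
Every distribution satisfies $|\supp x|\le C(x)$. In a constant-sum game, $C_1(A,B)\le c$ iff $K_c$ contains a nonzero integer point $z$. For such a point, $z/\|z\|_1$ is an optimal strategy of complexity at most $c$.
\end{lemma}

A \emph{comparison system} consists of a finite set $V$ of variables and a list of pairs $(I,J)$ of subsets of $V$. A \emph{solution} is a vector $z\in\R_{\ge0}^V$ with $z(I)\le z(J)$ for every listed pair. Such systems can be written as win-lose games.

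\begin{lemma}\label{lmm:game}
Suppose that a comparison system with $M$ pairs has a nonzero solution, and let $n\ge\max\{2|V|,\,|V|+M+2\}$. In time polynomial in $n$ one can construct an $n\times n$ win-lose constant-sum game with value $1/2$ and $C_2\le2$, in which the optimal strategies of player 1 are exactly the vectors
\[
\frac{(z,z,0,\dots,0)}{2\|z\|_1},\qquad z\text{ a nonzero solution}.
\]
In particular, $C_1$ is twice the least $\|z\|_1$ over nonzero integer solutions.
\end{lemma}

The last lemma is a standard property of reduced bases. It keeps the numbers in our algorithms small.

\begin{lemma}\label{lmm:trim}
Let $b_1,b_2,\dots$ be a reduced basis of a lattice $\Lambda\subseteq\Q^n$, and let $c>0$. Let $k$ be the largest index with $\|b_k^*\|\le c$, or $0$ if there is none. Then $b_1,\dots,b_k$ have length at most $2^nc$, and every vector of $\Lambda$ of length at most $c$ is an integer combination of them.
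\end{lemma}

\section{Approximation Bounds}\label{sec:bounds}

\subsection{$n^{1-\delta}$ Lower Bound}\label{sub:hard}
The omitted proofs of this subsection are in Appendix \ref{app:hard}. Theorem \ref{thm:hard} will follow from a gap for monotone circuits.

\begin{theorem}\label{thm:circuit}
Fix $\delta\in(0,1/2)$. There is a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to an integer $N$, in unary, and a monotone circuit of size at most $N$, such that
\begin{enumerate}
\item if $\varphi$ is satisfiable, then the circuit has a witness with at most $N^\delta$ nodes;
\item if $\varphi$ is unsatisfiable, then every accepted set has at least $N^{1-\delta}$ inputs.
\end{enumerate}
The number $N$ can be made larger than any given constant.
\end{theorem}

We now construct the circuit. Fix an integer $m\ge3$. Let $\varphi$ have $s$ variables. By adding unused variables we may assume that $s$ is large, that $s\ge2m$, and that $\varphi$ has at most $s$ clauses. Put $h=s^m$, choose a prime $p$ with $msh<p\le2msh$, and let
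\[
U=\F_p^m,\qquad\ell=p^{m+2}.
\]
Note that $p\le s^{m+2}$. The set $U$ will index the inputs of the circuit. For $a\in\{0,1\}^s$ let $f_a(Y)=\sum_{i=1}^sa_iY^{i-1}$, and define
\[
\Gamma(a)=\bigl\{\bigl(f_a(y),f_a'(y),\dots,f_a^{(m-1)}(y)\bigr)\mid y\in\F_p\bigr\}\subseteq U.
\]
Each $\Gamma(a)$ has at most $p$ elements. Yet a much larger set can contain only polynomially many of these $2^s$ sets.

\begin{lemma}\label{lmm:list}
If $S\subseteq U$ and $|S|<h^m$, then at most $\ell$ strings $a\in\{0,1\}^s$ satisfy $\Gamma(a)\subseteq S$.
\end{lemma}

Next we need a representation of short lists that a monotone circuit can work with. Choose a prime $P$ with $s\ell^2<P\le2s\ell^2$. For $L\subseteq\{0,1\}^s$, the \emph{table} of $L$ is the array of bits
\[
\tab_L(\alpha,\beta,i,b)=1\iff\text{some }a\in L\text{ has }f_a(\alpha)=\beta\text{ in }\F_P\text{ and }a_i=b,
\]
where $\alpha,\beta\in\F_P$, $i\in[s]$ and $b\in\{0,1\}$. Here $\alpha$ selects a hash function and $\beta$ selects a bucket.

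\begin{lemma}\label{lmm:query}
Let $F(a,S)$ be computed by a Boolean circuit in which negations are applied only to nodes that depend on $a$ alone. In time polynomial in $P$ and the size of that circuit, one can construct a monotone circuit that maps $(\tab_L,S)$ to $\bigvee_{a\in L}F(a,S)$ whenever $|L|\le\ell$.
\end{lemma}

Each entry of a table is itself an existential statement about a list. So Lemma \ref{lmm:query} can compute the table of one list from the table of another, and it can be applied repeatedly. We apply it to lists of prefixes, which Lemma \ref{lmm:list} keeps short.

\begin{lemma}\label{lmm:base}
For fixed $m$, one can construct in time polynomial in $s$ a monotone circuit $\D$ with input set $U$ such that
\begin{enumerate}
\item if $\varphi$ is satisfiable, then $\D$ accepts a set of size at most $s^{m+3}$;
\item if $\varphi$ is unsatisfiable, then $\D$ accepts no set of size less than $s^{m^2}$.
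\end{enumerate}
\end{lemma}

For large $m$ this gap is nearly linear in the number of inputs, but $\D$ has many more gates than inputs. Composition makes the extra gates negligible.

\begin{proof}[of Theorem \ref{thm:circuit}]
Choose an integer $r$, depending only on $m$, such that $\D$ has size at most $s^r$. Arrange copies of $\D$ in a tree with $r$ levels. Each input of a copy above the last level is replaced by the output of a new copy on the next level. Since $|U|\le s^{m(m+2)}$, the resulting circuit has size at most
\[
s^r\bigl(1+|U|+\dots+|U|^{r-1}\bigr)\le s^r|U|^r\le s^{r(m+1)^2}=:N.
\]

Suppose that $\varphi$ is satisfiable, and fix a witness of $\D$ with at most $w=s^{m+3}$ inputs. Use it in the top copy, then in each copy that feeds one of these inputs, and so on. This involves at most $1+w+\dots+w^{r-1}\le w^r$ copies. The union is a witness with at most $s^rw^r=s^{r(m+4)}$ nodes.

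Suppose that $\varphi$ is unsatisfiable. A copy outputs $1$ only if at least $s^{m^2}$ of its inputs equal $1$. Different copies have disjoint inputs, so every accepted set has size at least $s^{rm^2}$.

It remains to choose $m$ so that $m+4\le\delta(m+1)^2$ and $m^2\ge(1-\delta)(m+1)^2$.
\qed\end{proof}

We now pass from circuits to games.

\begin{proof}[of Theorem \ref{thm:hard}]
Apply Theorem \ref{thm:circuit} with $\delta/2$, taking $N$ large. Let $W$ be the least power of two with $W\ge N^{\delta/2}$, so that $W\le2N^{\delta/2}\le N$. Let $V$ consist of the nodes of the circuit and of new elements $e_1,\dots,e_N$, $\rho_1,\dots,\rho_W$ and $\sigma$. Write $R=\{\rho_1,\dots,\rho_W\}$. Impose the comparisons
\begin{align}
z_g&\le z_{g'},\quad z_g\le z_{g''}&&\text{for each gate }g=g'\wedge g'',\label{c:and}\\
z_g&\le z(\{g',g''\})&&\text{for each gate }g=g'\vee g'',\label{c:or}\\
z_g&\le0&&\text{for each constant }g=0,\label{c:zero}\\
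z_{e_i}&\le z_{e_{i+1}}&&\text{for }i\in[N],\text{ where }e_{N+1}=e_1,\label{c:cycle}\\
z_{\rho_j}&\le z(\{\mathrm{out},e_1,\dots,e_N\})&&\text{for }j\in[W],\label{c:root}\\
z(V\setminus R)&\le z(R),\label{c:mass}
\end{align}
where $\mathrm{out}$ is the output node. There is always a nonzero solution: put $z_{e_i}=1$ for all $i$, $z_{\rho_1}=N$, and $0$ elsewhere. The system has at most $3N+1$ variables and $4N+1$ comparisons. So Lemma \ref{lmm:game} gives a game of size $n=8N$, with value $1/2$ and $C_2\le2$.

Suppose that $\varphi$ is satisfiable, and let $X$ be a witness with $|X|\le W$. Put $z=1$ on $X\cup R$, $z_\sigma=W-|X|$, and $0$ elsewhere. This is an integer solution with $\|z\|_1=2W$. The complexity of the corresponding optimal strategy divides $4W$. It is therefore a power of two, and it is at most $8N^{\delta/2}\le n^\delta$.

Suppose that $\varphi$ is unsatisfiable, and let $z$ be any nonzero solution. By \eqref{c:mass}, some $z_{\rho_j}$ is positive. By \eqref{c:root}, either some $z_{e_i}$ is positive or $z_{\mathrm{out}}>0$. In the first case, \eqref{c:cycle} gives $|\supp z|\ge N$. In the second case, \eqref{c:and}--\eqref{c:zero} show that the nodes in $\supp z$ form a witness, so $|\supp z|\ge N^{1-\delta/2}$. Either way, the corresponding strategy has support of size at least $n^{1-\delta}$.
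\qed\end{proof}

The gap carries over to correlated play.

\begin{corollary}
For every fixed $\delta\in(0,1)$, the smallest support of an exact correlated equilibrium of an $n\times n$ win-lose constant-sum game is NP-hard to approximate within $n^{1-\delta}$. The same holds for coarse correlated equilibria.
\end{corollary}
\begin{proof}
Let $x,y$ be the marginals of a coarse correlated equilibrium, and let $u$ be the payoff of player 1. Then $v\le\max_i(Ay)_i\le u\le\min_j(A^Tx)_j$, so $x$ is optimal. Apply Theorem \ref{thm:hard} with $\delta/3$. In its second case, every such equilibrium has support of size at least $n^{1-\delta/3}$. In its first case, some NE is supported on at most $2n^{\delta/3}$ profiles.
\qed\end{proof}

\subsection{$\tilde O(n)$ Certificates}\label{sub:conp}
Fix a constant-sum game and an integer $c\ge1$. Call a rational subspace $E\subseteq\R^n$ \emph{valid} if it contains every integer point of $K_c$. By Lemma \ref{lmm:points}, the zero subspace is valid iff $C_1(A,B)>c$.

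Both of our upper bounds use the following \emph{descent}. Start with $E=\R^n$, and repeat two steps while $E\ne\{0\}$.
\begin{enumerate}
\item Let $K=K_c\cap E$. If $K$ does not span $E$, put $E'=\spn K$. Otherwise perform a \emph{cutting step}, which either returns a valid subspace $E'\subsetneq E$ or stops the descent.
\item Apply Lemma \ref{lmm:trim} to a reduced basis of $E'\cap\Z^n$, and put $E=\spn(b_1,\dots,b_k)$.
\end{enumerate}

Points of $K_c$ have length at most $c$, so $E$ remains valid. Its dimension drops in every round, so there are at most $n$ rounds. Each round starts from a basis of $E$ that consists of integer vectors of length at most $2^nc$. Thus one fixed polynomial bounds the size of the data at the start of every round. Since $0\in K$, the polytope $K$ has full dimension in $E$ whenever a cutting step is performed.

\begin{lemma}\label{lmm:flat}
Let $\gamma_0(n)=\Phi(n)+2$, and suppose that $C_1(A,B)>\gamma_0(n)\,c$. At every cutting step there is a nonzero $w\in(E\cap\Z^n)^*$, of polynomial bit length, such that $|\langle w,z\rangle|<1$ for all $z\in K$.
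\end{lemma}

The proof is in Appendix \ref{app:conp}.

\begin{proof}[of Theorem \ref{thm:conp}]
The verifier runs the descent. At each cutting step it reads a vector $w$ from the certificate. It checks that $w$ is a nonzero element of $(E\cap\Z^n)^*$, and it checks by linear programming that $|\langle w,z\rangle|<1$ on $K$. If a check fails, it rejects. Otherwise $\langle w,z\rangle=0$ for every integer point $z$ of $K$, so $E'=E\cap w^\perp$ is a valid proper subspace of $E$.

The verifier accepts on reaching $E=\{0\}$. This can happen only if $C_1>c$. By Lemma \ref{lmm:flat}, it happens for some certificate of polynomial length if $C_1>\gamma_0c$.

For the last assertion, a nondeterministic machine can produce a verified $\gamma_0$-approximation as follows. It guesses an integer $c\ge0$, an accepted certificate for $c$ if $c\ge1$, and an optimal strategy $x$ with $C(x)\le\gamma_0(c+1)$. Any successful guess has $c+1\le C_1$, so $C(x)\le\gamma_0C_1$. A successful guess exists: take the largest $c$ with $\gamma_0c<C_1$. The machine can therefore simulate a Turing reduction from SAT to $\gamma_0$-approximation, and accept when the reduction reports that the formula is unsatisfiable. This would give $\mathrm{NP}=\mathrm{coNP}$.
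\qed\end{proof}

\subsection{Larger Polynomial Factors}\label{sub:lattice}
The two lemmas of this subsection are proved in Appendix \ref{app:lattice}. The first replaces the certificate by oracle calls.

\begin{lemma}\label{lmm:cut}
With an oracle for $\mathrm{SVP}_\gamma$, a cutting step can be performed in polynomial time so that it returns either a valid subspace $E'\subsetneq E$ or an optimal strategy of complexity at most $8n^3\gamma(n)\,c$.
\end{lemma}

\begin{proof}[of Theorem \ref{thm:lattice}, Item 1]
Run the descent with this cutting step for $c=1,2,4,\dots$, until it returns a strategy. When $c\ge C_1$ the descent cannot reach $\{0\}$, so it does return one. Hence the last value of $c$ is less than $2C_1$. The number of runs is polynomial, and the strategy has complexity at most $16n^3\gamma(n)C_1$. By (F1), the oracle can be implemented in polynomial time for $\gamma(n)=2^n$.
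\qed\end{proof}

For the converse we first reduce the bit length of the lattice, so that the size of the game depends only on the dimension.

\begin{lemma}\label{lmm:bits}
Given a nonzero lattice $\Lambda\subseteq\Q^d$, one can find in polynomial time a $d\times k$ matrix $M$, a number $\kappa>0$, and an integer $d\times k$ matrix $\tilde M$ whose entries have $O(d)$ bits, with the following properties. The columns of $M$ are independent vectors of $\Lambda$, some integer combination of them is a shortest nonzero vector of $\Lambda$, and for all $u\in\R^k$,
\[
\tfrac12\kappa\|Mu\|\le\|\tilde Mu\|\le2\kappa\|Mu\|,\qquad\|u\|_1\le\|\tilde Mu\|_\infty.
\]
\end{lemma}

\begin{proof}[of Theorem \ref{thm:lattice}, Item 2]
Let $\lambda$ be the minimum of $\|\tilde Mu\|_\infty$ over nonzero $u\in\Z^k$. For each $i\in[d]$, consider nonnegative variables $t$ and $u^+,u^-\in\R^k$. Write $u=u^+-u^-$ and impose
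\begin{equation}\label{eq:cone}
(\tilde Mu)_i=t,\qquad-t\mathbf1\le\tilde Mu\le t\mathbf1,\qquad\|u^+\|_1+\|u^-\|_1\le t.
\end{equation}
A nonzero integer solution has $\|\tilde Mu\|_\infty=t\ge1$. For some $i$ there is an integer solution with $t=\lambda$. To see this, take a minimizer $u$, change its sign if necessary, and split it into its positive and negative parts. The last constraint holds by Lemma \ref{lmm:bits}.

We turn \eqref{eq:cone} into a comparison system. Let $b=O(d)$ bound the bit length of its coefficients. Replace each variable $\xi$ by variables $\xi_j,\xi_j'$ for $0\le j\le b$, subject to $\xi_j=\xi_j'$ for all $j$ and $\xi_{j+1}=\xi_j+\xi_j'$ for $j<b$. Then $\xi_j=2^j\xi_0$, and $\xi_0$ stands for $\xi$. After its coefficients are expanded in binary, each inequality in \eqref{eq:cone} is one comparison. Each equation is two comparisons. The system has $O(d^2)$ variables and comparisons, and its integer solutions correspond to those of \eqref{eq:cone}. With $H=2(2^{b+1}-1)$, every solution $z$ satisfies
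\[
\|z\|_1=H\bigl(t+\|u^+\|_1+\|u^-\|_1\bigr)\in[Ht,2Ht].
\]

Use linear programming to discard the indices $i$ that have no nonzero solution. For each remaining $i$, apply Lemma \ref{lmm:game} with $n=O(d^2)$ and run the approximation algorithm. If it returns $x$, then the first block of $C(x)x$ is an integer solution $z$ with $\|z\|_1=C(x)/2$. For the right index $i$ we get $Ht\le\|z\|_1\le2\gamma(n)H\lambda$. So we obtain a nonzero integer vector $u$ with $\|\tilde Mu\|_\infty\le2\gamma(n)\lambda$. Let $Mu^0$ be a shortest nonzero vector of $\Lambda$. Then
\[
\kappa\|Mu\|\le2\sqrt d\,\|\tilde Mu\|_\infty\le4\sqrt d\,\gamma(n)\|\tilde Mu^0\|\le8\sqrt d\,\gamma(n)\,\kappa\|Mu^0\|.
\]
We output the shortest of the vectors $Mu$ found.
\qed\end{proof}

\subsection{General-Sum Games}\label{sub:general}
Take a graph with vertex set $V$, where $|V|=s$, and an integer $1\le k\le s$. Let $\omega$ be its clique number. Let $r\ge2$, and let $p_1,\dots,p_r$ be the first $r$ primes. Define a matrix $G$, indexed by the disjoint union of $V$ and $[r]$, by
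\begin{align*}
G_{u,u'}&=2k&&\text{for adjacent }u,u'\in V,\\
G_{u,u}&=k&&\text{for }u\in V,\\
G_{i,u}&=2k-1&&\text{for }i\in[r],\ u\in V,\\
G_{i+1,i}&=p_i&&\text{for }i\in[r],\text{ with indices taken cyclically}.
\end{align*}
All other entries are $0$. The following lemma is proved in Appendix \ref{app:general}.

\begin{lemma}\label{lmm:clique}
If $\omega\ge k$, then $C_1(I_{s+r},G^T)\le s$. If $\omega<k$, then $C_1(I_{s+r},G^T)\ge r!$.
\end{lemma}

\begin{proof}[of Theorem \ref{thm:general}]
Deciding whether $\omega\ge k$ is NP-hard, and we may assume that $s$ is large. Put $n=s^{\lceil1/\delta\rceil}$ and $r=n-s$. Then $s\le n^\delta$ and $r!\ge(r/e)^r\ge n^{(1-\delta)n}$. The entries of $G$ are at most $\max\{2s,p_r\}\le n^2$. Now apply Lemma \ref{lmm:clique}.
\qed\end{proof}

\begin{thebibliography}{ABMP01}
\bibitem[ABC11]{ABC11} P. Austrin, M. Braverman and E. Chlamt\'a\v c. Inapproximability of NP-complete variants of Nash equilibrium. arXiv:1104.3760, 2011.
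\bibitem[ABMP01]{ABMP01} M. Alekhnovich, S. Buss, S. Moran and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. \emph{J. Symbolic Logic} 66, 2001.
\bibitem[ABSS97]{ABSS97} S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. Syst. Sci.} 54, 1997.
\bibitem[AK98]{AK98} E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. \emph{Theor. Comput. Sci.} 209, 1998.
\bibitem[Alt94]{Alt94} I. Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra Appl.} 199, 1994.
\bibitem[AR05]{AR05} D. Aharonov and O. Regev. Lattice problems in $\mathrm{NP}\cap\mathrm{coNP}$. \emph{J. ACM} 52, 2005.
\bibitem[Bab86]{Bab86} L. Babai. On Lov\'asz' lattice reduction and the nearest lattice point problem. \emph{Combinatorica} 6, 1986.
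\bibitem[BBP13]{BBP13} Y. Babichenko, S. Barman and R. Peretz. Small-support approximate correlated equilibria. arXiv:1308.6025, 2013.
\bibitem[Bom97]{Bom97} I. M. Bomze. Evolution towards the maximum clique. \emph{J. Global Optim.} 10, 1997.
\bibitem[CNW16]{CNW16} M. Charikar, Y. Naamad and A. Wirth. On approximating target set selection. \emph{APPROX}, 2016.
\bibitem[Din02]{Din02} I. Dinur. Approximating $\mathrm{SVP}_\infty$ to within almost-polynomial factors is NP-hard. \emph{Theor. Comput. Sci.} 285, 2002.
\bibitem[DKL25]{DKL25} K. Drabent, O. Kub\'i\v cek and V. Lis\'y. Understanding optimal portfolios of strategies for solving two-player zero-sum games. arXiv:2511.18658, 2025.
\bibitem[DS04]{DS04} I. Dinur and S. Safra. On the hardness of approximating label-cover. \emph{Inf. Process. Lett.} 89, 2004.
\bibitem[GLS88]{GLS88} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
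\bibitem[GUV09]{GUV09} V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM} 56, 2009.
\bibitem[GZ89]{GZ89} I. Gilboa and E. Zemel. Nash and correlated equilibria: some complexity considerations. \emph{Games Econ. Behav.} 1, 1989.
\bibitem[Kop15]{Kop15} S. Kopparty. List-decoding multiplicity codes. \emph{Theory of Computing} 11, 2015.
\bibitem[KT22]{KT22} I. Kalev and A. Ta-Shma. Unbalanced expanders from multiplicity codes. \emph{RANDOM}, 2022.
\bibitem[Lag85]{Lag85} J. C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. \emph{SIAM J. Comput.} 14, 1985.
\bibitem[Len83]{Len83} H. W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.} 8, 1983.
\bibitem[LLL82]{LLL82} A. K. Lenstra, H. W. Lenstra, Jr. and L. Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.} 261, 1982.
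\bibitem[LLS90]{LLS90} J. C. Lagarias, H. W. Lenstra, Jr. and C. P. Schnorr. Korkin--Zolotarev bases and successive minima of a lattice and its reciprocal lattice. \emph{Combinatorica} 10, 1990.
\bibitem[LY94]{LY94} R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. \emph{STOC}, 1994.
\bibitem[Mar13]{Mar13} D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. \emph{J. Comput. Syst. Sci.} 79, 2013.
\bibitem[MT10]{MT10} A. McLennan and R. Tourky. Simple complexity from imitation games. \emph{Games Econ. Behav.} 68, 2010.
\bibitem[Nas51]{Nas51} J. Nash. Non-cooperative games. \emph{Ann. of Math.} 54, 1951.
\bibitem[OR23]{OR23} E. Orzech and M. Rinard. Randomness requirements and asymmetries in Nash equilibria. arXiv:2312.17364, 2023.
\bibitem[RR23]{RR23} V. Reis and T. Rothvoss. The subspace flatness conjecture and faster integer programming. \emph{FOCS}, 2023.
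\bibitem[SJFR26]{SJFR26} A. Soleymani, P. Jaillet, G. Farina and A. Rafiey. Settling the support complexity of correlated equilibria. arXiv:2611.20362, 2026.
\bibitem[Uma99]{Uma99} C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. \emph{FOCS}, 1999.
\bibitem[ZS20]{ZS20} B. H. Zhang and T. Sandholm. Small Nash equilibrium certificates in very large games. arXiv:2006.16387, 2020.
\end{thebibliography}

\appendix

\section{Omitted Proofs in Section \ref{sec:basic}}\label{app:basic}

\begin{proof}[of Lemma \ref{lmm:points}]
Every positive entry of a rational distribution $x$ is at least $1/C(x)$, which gives the first claim. If $x$ is optimal and $C(x)\le c$, then $C(x)x$ is a nonzero integer point of $K_c$. Conversely, if $z$ is such a point, then $z/\|z\|_1$ is optimal and its complexity divides $\|z\|_1\le c$.
\qed\end{proof}

\begin{proof}[of Lemma \ref{lmm:game}]
Add to the list the pairs $(\emptyset,\emptyset)$ and $(V,V)$, and the pair $(\{i\},\{i\})$ for each $i\in V$. The rows of $A$ are indexed by $V\times\{1,2\}$. For each pair $(I,J)$ there is a column whose ones are in the rows
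\[
\bigl((V\setminus I)\times\{1\}\bigr)\cup\bigl(J\times\{2\}\bigr).
\]
Add zero rows and repeat a column until $A$ is $n\times n$, and put $B=\mathbf1_{n\times n}-A$.

Let $x^1,x^2\in\R^V$ be the two blocks of a strategy $x$. Against the column $(I,J)$, player 1 receives $x^1(V)-x^1(I)+x^2(J)$. The columns $(\emptyset,\emptyset)$ and $(V,V)$ give $x^1(V)$ and $x^2(V)$. By mixing these two columns equally, player 2 holds player 1 to at most $1/2$.

It follows that $x$ guarantees $1/2$ iff $x^1(V)=x^2(V)=1/2$ and $x^1(I)\le x^2(J)$ for every pair. The singleton pairs give $x^1\le x^2$, and equal totals then give $x^1=x^2$. So the strategies that guarantee $1/2$ are exactly those in the statement. One of them exists, so the value is $1/2$ and $C_2\le2$. Finally, for an optimal $x$, the vector $qx$ is integral iff $qx^1$ is an integer solution, and $\|qx^1\|_1=q/2$.
\qed\end{proof}

\begin{proof}[of Lemma \ref{lmm:trim}]
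For $i\le k$, (F1) gives $\|b_i\|\le2^{(k-1)/2}\|b_k^*\|\le2^nc$. Let $z$ be a nonzero lattice vector, and let $j$ be the last index at which its coefficient is nonzero. The component of $z$ along $b_j^*$ is a nonzero integer multiple of $b_j^*$. So $\|z\|\le c$ implies $\|b_j^*\|\le c$, and hence $j\le k$.
\qed\end{proof}

\section{Omitted Proofs in Section \ref{sub:hard}}\label{app:hard}

\begin{proof}[of Lemma \ref{lmm:list}]
The polynomials in $\F_p[Z_0,\dots,Z_{m-1}]$ with all individual degrees less than $h$ form a space of dimension $h^m>|S|$. So a nonzero polynomial $Q_0$ in this space vanishes on $S$. For any $Q$ in the space and any $f\in\F_p[Y]$ of degree less than $s$, write
\[
Q[f]=Q\bigl(f,f',\dots,f^{(m-1)}\bigr)\in\F_p[Y].
\]
Its degree is less than $mhs<p$. Hence $\Gamma(a)\subseteq S$ implies $Q_0[f_a]=0$.

As long as $Q_l$ is not constant, let $r_l$ be the largest index of a variable that occurs in it, and put $Q_{l+1}=\partial Q_l/\partial Z_{r_l}$. All exponents are less than $p$, so $Q_{l+1}\ne0$. The total degree drops at every step, so the sequence reaches a nonzero constant after fewer than $mh$ steps.

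Let $\Gamma(a)\subseteq S$ and $f=f_a$. There is an index $l$ with $Q_l[f]=0$ and $Q_{l+1}[f]\ne0$. Since $Q_{l+1}[f]$ has degree less than $p$, it is nonzero at some $y\in\F_p$. We claim that the data
\[
l,\qquad y,\qquad\bigl(f(y),\dots,f^{(m-1)}(y)\bigr)
\]
determine $f$. Write $r=r_l$. Differentiating the identity $Q_l[f]=0$ a total of $j\ge1$ times gives, by the chain rule and induction on $j$,
\[
Q_{l+1}[f]\cdot f^{(r+j)}+R_{l,j}\bigl(f,f',\dots,f^{(r+j-1)}\bigr)=0,
\]
where the polynomial $R_{l,j}$ does not depend on $f$. The nonzero number $Q_{l+1}[f](y)$ is determined by the data. So these identities determine $f^{(r+1)}(y),f^{(r+2)}(y),\dots$ in turn. Since $\deg f<p$, Taylor's formula at $y$ then determines $f$, which proves the claim.

There are at most $mh\cdot p\cdot p^m\le\ell$ possible data, and distinct strings $a$ give distinct polynomials $f_a$.
\qed\end{proof}

\begin{proof}[of Lemma \ref{lmm:query}]
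For each node that depends on $a$ alone, compute both the node and its negation from the literals of $a$, by De Morgan's laws. Replace the literal ``$a_i=b$'' by a new input $t_{i,b}$, and take the conjunction of the output with $t_{1,0}\vee t_{1,1}$. This gives a monotone circuit $\hat F(t,S)$ of linear size. Define $\hat a$ by $\hat a_{i,b}=1$ iff $a_i=b$. Then
\[
\hat F(\hat a,S)=F(a,S),\qquad\hat F(0,S)=0.
\]
The required circuit is
\begin{equation}\label{eq:query}
\bigwedge_{\alpha\in\F_P}\ \bigvee_{\beta\in\F_P}\hat F\bigl(\tab_L(\alpha,\beta,\cdot,\cdot),S\bigr).
\end{equation}

Suppose that $F(a,S)=1$ for some $a\in L$. For every $\alpha$, the bucket $\beta=f_a(\alpha)$ satisfies $\tab_L(\alpha,\beta,\cdot,\cdot)\ge\hat a$. By monotonicity, \eqref{eq:query} equals $1$.

Suppose that $F(a,S)=0$ for all $a\in L$. For distinct $a,a'$, the polynomials $f_a$ and $f_{a'}$ agree at fewer than $s$ points of $\F_P$. Since $P>s\ell^2\ge s|L|^2$, there is an $\alpha$ for which $a\mapsto f_a(\alpha)$ is injective on $L$. For this $\alpha$, each array $\tab_L(\alpha,\beta,\cdot,\cdot)$ is either $0$ or $\hat a$ for a single $a\in L$. All the terms for this $\alpha$ vanish, so \eqref{eq:query} equals $0$.
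\qed\end{proof}

\begin{proof}[of Lemma \ref{lmm:base}]
Write $a[j\gets b]$ for the string $a$ with its $j$th bit set to $b$. For $S\subseteq U$, define $L_0=\{0^s\}$ and, for $j\in[s]$,
\[
L_j=\bigl\{a[j\gets b]\ \bigm|\ a\in L_{j-1},\ b\in\{0,1\},\ \Gamma(a[j\gets b])\subseteq S\bigr\}.
\]
If $|S|<h^m=s^{m^2}$, then Lemma \ref{lmm:list} gives $|L_j|\le\ell$ for all $j$.

The circuit computes the tables of these lists in order. The table of $L_0$ consists of constants. For $j\ge1$, each entry has the form
\[
\tab_{L_j}(\alpha,\beta,i,b)=\bigvee_{a\in L_{j-1}}F(a,S).
\]
Here, with $a'$ ranging over $a[j\gets0]$ and $a[j\gets1]$,
\[
F(a,S)=\bigvee_{a'}\Bigl([f_{a'}(\alpha)=\beta]\wedge[a'_i=b]\wedge\bigwedge_{u\in U}\bigl([u\notin\Gamma(a')]\vee[u\in S]\bigr)\Bigr).
\]
The bits $[u\in S]$ are inputs. Every other bracket is a function of $a$ alone that can be computed in time polynomial in $s$. So $F$ has a circuit of the kind required by Lemma \ref{lmm:query}, which can be constructed in polynomial time.

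Use Lemma \ref{lmm:query} once for each entry of each of the $s$ tables. Use it once more, with $F(a,S)=\varphi(a)$ and the table of $L_s$, to obtain the output. This defines the monotone circuit $\D$. The numbers $p$, $P$ and $|U|$ are polynomial in $s$, and each table has $2sP^2$ entries. So the construction takes polynomial time.

By induction on $j$, all the tables are computed exactly whenever $|S|<s^{m^2}$. For such $S$, therefore, $\D$ accepts iff $L_s$ contains a satisfying assignment of $\varphi$. This proves Item 2.

For Item 1, let $a$ satisfy $\varphi$, and put
\[
S=\bigcup_{j=1}^s\Gamma(a_1\cdots a_j0^{s-j}).
\]
Then $|S|\le sp\le s^{m+3}<s^{m^2}$, since $m\ge3$. Also $a_1\cdots a_j0^{s-j}\in L_j$ for every $j$. In particular $a\in L_s$, so $\D$ accepts $S$.
\qed\end{proof}

\section{Omitted Proofs in Section \ref{sub:conp}}\label{app:conp}

\begin{proof}[of Lemma \ref{lmm:flat}]
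Write $\Lambda=E\cap\Z^n$ and $\Phi=\Phi(n)$. Choose a nonzero $z_0\in K$, and put $K'=z_0+(\Phi+1)K$. By convexity,
\[
K'\subseteq(\Phi+2)K\subseteq K_{\gamma_0c}.
\]
Every point of $K'$ has a positive coordinate sum, so $0\notin K'$. By Lemma \ref{lmm:points} and the hypothesis, $K'$ contains no point of $\Lambda$. By (F2), some nonzero $w\in\Lambda^*$ varies by at most $\Phi$ on $K'$, and hence by less than $1$ on $K$. Since $0\in K$, we get $|\langle w,z\rangle|<1$ on $K$.

It remains to bound the bit length of $w$. The polytope $K$ has a description of polynomial size and spans $E$. So some of its vertices form a basis of $E$ of polynomial bit length. The vector $w\in E$ has inner product less than $1$ in absolute value with each of them. By Cramer's rule, $\|w\|$ is at most exponential in a polynomial of the input length. Moreover, $\Lambda$ has an integer basis of polynomial bit length, and the denominators of every vector of $\Lambda^*$ divide the Gram determinant of that basis.
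\qed\end{proof}

\section{Omitted Proofs in Section \ref{sub:lattice}}\label{app:lattice}

\begin{proof}[of Lemma \ref{lmm:cut}]
Let $d=\dim E$ and $\gamma=\gamma(n)$. Take $T$ and $o$ from (F3), and put $\Lambda=T(E\cap\Z^n)$. Since $0\in K$, every point of $TK$ has length at most $R=8n^2$. Put $\theta=n\gamma R$.

We try to choose independent vectors $b_1,\dots,b_d\in\Lambda$. Given $b_1,\dots,b_{i-1}$, let $\pi_i$ be the projection onto their orthogonal complement. Call the oracle on the lattice $\pi_i\Lambda$, and let $b_i^*$ be its answer.

If $\|b_i^*\|>\gamma R$, then every nonzero vector of $\pi_i\Lambda$ is longer than $R$. So $\pi_i$ vanishes on $TK\cap\Lambda$. Hence $E'=T^{-1}\spn(b_1,\dots,b_{i-1})$ is a valid proper subspace of $E$, and we return it.

Otherwise, lift $b_i^*$ to a vector $b_i\in\Lambda$. Subtract integer multiples of $b_{i-1},\dots,b_1$, in this order, so that its coefficients along $b_{i-1}^*,\dots,b_1^*$ are at most $1/2$ in absolute value. Then $\|b_i\|\le\theta$, so the bit lengths stay polynomial.

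Suppose that all $d$ vectors are chosen. The same rounding, which is Babai's nearest plane method \cite{Bab86}, finds a point $Tz\in\Lambda$ with
\[
\|Tz-\theta o\|\le\tfrac12\Bigl(\sum_i\|b_i^*\|^2\Bigr)^{1/2}\le\tfrac12\sqrt d\,\gamma R<\theta.
\]
So $z$ is an integer point in the interior of $\theta K$ relative to $E$. The origin is not such an interior point, because $E\ne\{0\}$ and $K\subseteq\R^n_{\ge0}$. Thus $z$ is a nonzero integer point of $K_{\theta c}$. By Lemma \ref{lmm:points}, $z/\|z\|_1$ is an optimal strategy of complexity at most $\theta c=8n^3\gamma c$.
\qed\end{proof}

\begin{proof}[of Lemma \ref{lmm:bits}]
By scaling we may assume that $\Lambda\subseteq\Z^d$. Compute a reduced basis and put $c=\lceil\|b_1\|\rceil\le2\|b_1\|$. Let the columns of $M$ be the vectors $b_1,\dots,b_k$ given by Lemma \ref{lmm:trim}. They generate a shortest nonzero vector, and their lengths are at most $2^dc$. By (F1),
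\[
\|b_j^*\|\ge2^{-(j-1)/2}\|b_1\|\ge2^{-d}c.
\]

The coefficient of $Mu$ along $b_j^*$ is $u_j+\sum_{l>j}\mu_{lj}u_l$. Therefore
\[
|u_j|\le\frac{2^d\|Mu\|}{c}+\sum_{l>j}|u_l|.
\]
Backward induction on $j$ gives $\|u\|_1\le4^d\|Mu\|/c$.

Put $\kappa=4d\cdot4^d/c$, so that $\kappa\|Mu\|\ge4d\|u\|_1$. Obtain $\tilde M$ by rounding each entry of $\kappa M$ to a nearest integer. Its entries are at most $4d\cdot8^d+1$ in absolute value, and
\[
\|\tilde Mu-\kappa Mu\|\le\tfrac12\sqrt d\,\|u\|_1\le\tfrac18\kappa\|Mu\|.
\]
This gives the first pair of inequalities. Finally,
\[
\|\tilde Mu\|_\infty\ge\frac{\|\tilde Mu\|}{\sqrt d}\ge\frac{\kappa\|Mu\|}{2\sqrt d}\ge\|u\|_1.
\]
\qed\end{proof}

\section{Omitted Proofs in Section \ref{sub:general}}\label{app:general}

\begin{proof}[of Lemma \ref{lmm:clique}]
If $(x,y)$ is a NE of $(I_{s+r},G^T)$, then
\[
\supp x\subseteq\argmax_jy_j\subseteq\supp y\subseteq\argmax_j(Gx)_j.
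\]
Conversely, if $\supp x\subseteq\argmax_j(Gx)_j$, then $x$ and the uniform distribution on $\supp x$ form a NE. So this inclusion characterizes the NE strategies of player 1.

Suppose that $\omega\ge k$, and let $x$ be uniform on a maximum clique. Then $(Gx)_u=2k-k/\omega\ge2k-1$ on the clique. Every other vertex misses a member of the clique, so it gets at most $2k-2k/\omega$. Every $i\in[r]$ gets $2k-1$. Hence $x$ is a NE strategy, and $C(x)=\omega\le s$.

Suppose that $\omega<k$. We first note that every distribution $\bar x$ supported on $V$ satisfies
\[
\bar x^TG\bar x\le2k-k/\omega<2k-1.
\]
Indeed, the form is strictly convex in the direction that moves mass between two nonadjacent vertices. So a maximizer is supported on a clique, where the form equals $2k-k\|\bar x\|^2\le2k-k/\omega$.

Let $x$ be a NE strategy, and suppose that $\alpha=x(V)>0$. Let $\bar x$ be $x$ conditioned on $V$. For every $i\in[r]$,
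\[
\sum_{u\in V}\bar x_u(Gx)_u=\alpha\,\bar x^TG\bar x<\alpha(2k-1)\le(Gx)_i.
\]
So some vertex in $\supp x$ does not maximize $Gx$, a contradiction. Thus $x$ is supported on $[r]$.

Now $(Gx)_{i+1}=p_ix_i$ for $i\in[r]$, and the largest entry of $Gx$ is positive. Hence $x_{i+1}>0$ implies $x_i>0$. It follows that $\supp x=[r]$ and that all the numbers $p_ix_i$ are equal. So $x_i$ is proportional to $\prod_{j\ne i}p_j$. These $r$ integers have no common prime factor, and therefore
\[
C(x)=\sum_{i=1}^r\prod_{j\ne i}p_j\ge p_2\cdots p_r\ge r!.
\]
\qed\end{proof}

\end{document}
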